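# A Short Proof of the Two Cramer-Rao Lower Bounds in the Phase Retrieval Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Balan and Bekkerman obtained two Cramer-Rao lower bounds (CRLB) for phase retrieval, one where a reference signal fixes the global phase and one where an oracle fixes it. This note proves both from a single orthogonal projection onto the span of the score. Like the original proof, it assumes finite second moments and differentiation under the integral sign. The two formulas for the first bound agree because they give the covariance of the same projection. The correction matrix in the second bound is read off from a rank-one derivative. No identifiability theorem, injectivity criterion or rank computation is needed.**

## I. Introduction

In the *phase retrieval problem* a signal $x\in\mathbb{C}^n$ is observed through the magnitudes of its coefficients in a frame $\{f_1,\dots,f_m\}$. The data $y\in\mathbb{R}^m$ have a density of the form

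$$p(y;x)=F(s_1,\dots,s_m,y),\qquad s_k=|\langle x,f_k\rangle|. \tag{1.1}$$

Since $p(y;e^{it}x)=p(y;x)$, the Fisher Information Matrix (FIM) is singular, and a rule for the global phase must be chosen before one can speak of bias. Balan and Bekkerman [3] considered two such rules and proved a CRLB for each. We give a shorter proof of both theorems, with all their conclusions. Phase invariance is the only feature of (1.1) that it uses.

### A. Setup I: Estimation with a Reference Signal

A unit vector $z_0\in\mathbb{C}^n$ is given, and the signal is normalized so that $\langle x,z_0\rangle$ is real and positive. An estimator is a map $o:\mathbb{R}^m\to\mathbb{C}^n$ with $\langle o(y),z_0\rangle$ real. It is *unbiased* if $\mathbb{E}[o(y);x]=x$ for every normalized $x$. Theorem 3.2 treats this setup.

### B. Setup II: Estimation with an Oracle

An estimate $o(y)\in\mathbb{C}^n$ is rotated by an oracle to the position nearest to the true signal $x\ne0$:

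$$\tilde o(y;x)=\frac{\langle x,o(y)\rangle}{|\langle x,o(y)\rangle|}\,o(y). \tag{1.2}$$

The scalar product is linear in its first argument. Here, as in [3], the formula presupposes that $\langle x,o(y)\rangle\neq0$ almost surely. The estimator is *unbiased* if $\mathbb{E}[\tilde o(y;x);x]=x$ for every $x\neq0$. Theorem 3.3 treats this setup.

## II. Existing Results

### A. Notations and Assumptions

We use the real coordinates of [1], [3]. The map $\jmath:\mathbb{C}^n\to\mathbb{R}^{2n}$ stacks real and imaginary parts, and $J$ is the orthogonal, antisymmetric matrix with $\jmath(iu)=J\jmath(u)$. Thus

$$\langle u,v\rangle=\langle\jmath(u),\jmath(v)\rangle+i\langle\jmath(u),J\jmath(v)\rangle. \tag{2.1}$$

Put $\xi=\jmath(x)$, $\zeta_0=\jmath(z_0)$, $\omega=\jmath(o)$, $\tilde\omega=\jmath(\tilde o)$ and $P(y;\xi)=p(y;x)$. The signals of Setup I form the relatively open subset $\mathcal{V}_{\zeta_0}=\{\xi\in\mathcal{E}_{\zeta_0}:\langle\xi,\zeta_0\rangle>0\}$ of the hyperplane $\mathcal{E}_{\zeta_0}=\{J\zeta_0\}^\perp$. We write $\Pi_\eta^\perp$ for the orthogonal projection onto $\{\eta\}^\perp$, $\dagger$ for the Moore-Penrose pseudoinverse, $\succeq$ for the Loewner order, and $\partial_\eta$ for the derivative in $\xi$ along $\eta$. The score and the FIM are

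$$S=\nabla_\xi\log P(y;\xi),\qquad \mathbb{I}(\xi)=\mathbb{E}[SS^T].$$

To treat the setups together, let $(W,\mathcal{T})=(\omega,\mathcal{E}_{\zeta_0})$ in the first and $(W,\mathcal{T})=(\tilde\omega,\mathbb{R}^{2n})$ in the second. We make the usual regularity assumption at the point $\xi$.

**(R)** The function $\log P(y;\cdot)$ is almost surely differentiable at $\xi$, the vectors $S$ and $W$ have finite second moments, $\mathbb{E}[S]=0$, and the mean of $W$ may be differentiated under the integral sign:

$$\partial_\eta\mathbb{E}[W]=\mathbb{E}[\partial_\eta W]+\mathbb{E}[WS^T]\eta,\qquad\eta\in\mathcal{T}. \tag{2.2}$$

The proofs in [3] use the same conditions, with (2.2) taken for granted when the unbiasedness equation is differentiated. Appendix A gives a sufficient condition for (R).

We need less than unbiasedness. Call $W$ *locally unbiased at $\xi$* if $\mathbb{E}[W]=\xi$ and $\partial_\eta\mathbb{E}[W]=\eta$ at that point, for all $\eta\in\mathcal{T}$. An unbiased estimator has this property at every admissible $\xi$. For the error $X=W-\xi$ of a locally unbiased estimator, (R) gives

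$$\mathbb{E}[XS^T]\eta=\eta-\mathbb{E}[\partial_\eta W],\qquad\eta\in\mathcal{T}. \tag{2.3}$$

### B. Existing CRLB Results and Proofs

Balan proved the first bound in (3.2) below for two Gaussian noise models [1], [2]. It is an instance of the constrained CRLB, for which Marzetta [11] and Stoica and Ng [14] gave short derivations by restricting the score to the constraint. We borrow that step. The pseudoinverse form appears in de Carvalho and Slock [5, eq. (32)]. Do and Lozano [6] allow arbitrary constraint sets and show that the bound does not depend on the vectors chosen to span the tangent directions. Oblique projections such as the matrix $L^T$ below are familiar from the work of Kanatani and Morris on gauge freedom [9].

The equality in (3.2) for the model (1.1), and the oracle bound, are due to Balan and Bekkerman [3]. The oracle bound lies outside the constrained theory, since $\tilde\omega$ depends on the unknown signal. Their proof, the only one of the two complete theorems that we know, has four ingredients:

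1. The kernel of the FIM is determined from Rothenberg's identifiability theorem [12] and the injectivity criterion of [1], [4].
2. The unbiasedness equation of Setup I is extended to an open subset of $\mathbb{R}^{2n}$, and its five-term derivative is computed.
3. Rayleigh quotients are maximized to obtain the bounds, and again to show that the two formulas in (3.2) agree.
4. The matrix $\Delta$ is obtained by differentiation in real coordinates, and is bounded below by a further Cauchy-Schwarz argument.

The proof below omits the first two, replaces the third by one projection, and replaces the fourth by the derivative of an angle. Its general tools are classical. See [10] for the CRLB as a projection, [13] for singular information matrices, and [7] for identities like (2.3) with a parameter-dependent statistic.

## III. Main Results

We begin with a standard least squares fact, which is proved below. It holds whatever the rank of $G$.

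*Proposition 3.1:* Let $X$ and $Z$ be real random vectors with finite second moments, and put $B=\mathbb{E}[XZ^T]$ and $G=\mathbb{E}[ZZ^T]$. Let $\hat X$ be obtained by projecting each coordinate of $X$ orthogonally, in $L^2$, onto the span of the coordinates of $Z$. Then

$$\mathbb{E}[XX^T]\succeq\mathbb{E}[\hat X\hat X^T]=BG^\dagger B^T. \tag{3.1}$$

In particular, $BG^\dagger B^T$ depends on $Z$ only through that span.

The next two statements contain Theorems 3.2 and 3.3 of [3]. Phase retrievability, identifiability and constant rank are no longer assumed, and unbiasedness is required only locally.

*Theorem 3.2:* In Setup I, let $\xi\in\mathcal{V}_{\zeta_0}$. Assume (R), and let $\omega$ be unbiased, or just locally unbiased at $\xi$. Then

$$\mathrm{Cov}[\omega;\xi]\succeq\left(\Pi^\perp_{J\zeta_0}\mathbb{I}(\xi)\Pi^\perp_{J\zeta_0}\right)^\dagger=L^T\,\mathbb{I}(\xi)^\dagger L,\qquad L=I-\frac{J\zeta_0\xi^TJ^T}{\langle\xi,\zeta_0\rangle}. \tag{3.2}$$

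With an oracle, the bound acquires a correction that depends on the estimator.

*Theorem 3.3:* In Setup II, let $\xi\neq0$. Assume (R), and let $\tilde\omega$ be unbiased, or just locally unbiased at $\xi$. Then

$$\mathrm{Cov}[\tilde\omega;\xi]\succeq(I-\Delta)\,\mathbb{I}(\xi)^\dagger(I-\Delta), \tag{3.3}$$

where, with $a=\langle\omega,\xi\rangle$ and $b=\langle\omega,J\xi\rangle$,

$$\Delta=\mathbb{E}\left[\frac{b^2\,\omega\omega^T+ab\,(J\omega\omega^T+\omega\omega^TJ^T)+a^2J\omega\omega^TJ^T}{(a^2+b^2)^{3/2}}\right]. \tag{3.4}$$

Moreover $\Delta\xi=0$, $\Delta J\xi=J\xi$ and $\Delta=\Delta^T\succeq I-\Pi^\perp_{J\xi}\succeq0$.

## IV. Proofs of the Main Results

### A. Proof of Proposition 3.1

Write $\hat X=AZ$ with $A$ a constant matrix. Orthogonality means $\mathbb{E}[(X-\hat X)Z^T]=0$, that is, $B=AG$. Hence

$$BG^\dagger B^T=AGG^\dagger GA^T=AGA^T=\mathbb{E}[\hat X\hat X^T].$$

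Orthogonality also gives $\mathbb{E}[XX^T]-\mathbb{E}[\hat X\hat X^T]=\mathbb{E}[(X-\hat X)(X-\hat X)^T]\succeq0$. ∎

### B. Proof of Theorem 3.2

Write $\Pi=\Pi^\perp_{J\zeta_0}$. Differentiating $p(y;e^{it}x)=p(y;x)$ at $t=0$ gives $\langle S,J\xi\rangle=0$, so $LS=S$. Also $LJ\zeta_0=0$, so $L\Pi=L$. Therefore

$$S=L(\Pi S), \tag{4.1}$$

and the coordinates of $S$ and of $\Pi S$ span the same subspace of $L^2$.

Since $\omega$ does not depend on $\xi$, equation (2.3) says that $\mathbb{E}[X(\Pi S)^T]=\Pi$. By (4.1), $\mathbb{E}[XS^T]=\Pi L^T=L^T$. Proposition 3.1, with $Z=\Pi S$ and with $Z=S$, now gives

$$\mathrm{Cov}[\omega;\xi]\succeq\Pi\,(\Pi\,\mathbb{I}(\xi)\Pi)^\dagger\,\Pi=L^T\,\mathbb{I}(\xi)^\dagger L.$$

The outer factors $\Pi$ can be dropped, because the pseudoinverse of a symmetric matrix is symmetric and has the same range. ∎

### C. Proof of Theorem 3.3

Write $\langle x,o\rangle=re^{i\theta}$ with $r>0$, so that $\tilde o=e^{i\theta}o$ and $\langle x,\tilde o\rangle=r$. Put $\psi=J\tilde\omega$. For a direction $\eta=\jmath(h)$, logarithmic differentiation and (2.1) give

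$$\partial_\eta\theta=\mathrm{imag}\,\frac{\langle h,o\rangle}{\langle x,o\rangle}=\frac{\mathrm{imag}\,\langle h,\tilde o\rangle}{r}=\frac{\langle\eta,\psi\rangle}{r}.$$

Since $\partial_\eta\tilde o=(\partial_\eta\theta)\,i\tilde o$, we obtain

$$\partial_\eta\tilde\omega=\frac{\psi\psi^T}{r}\,\eta. \tag{4.2}$$

By (2.1), $\langle x,o\rangle=a-ib$. So $\psi=(b\omega+aJ\omega)/r$, and (3.4) is the expansion of

$$\Delta=\mathbb{E}[\psi\psi^T/r].$$

Thus (2.3) reads $\mathbb{E}[XS^T]=I-\Delta$, with $\Delta$ symmetric and positive semidefinite. Proposition 3.1 with $Z=S$ gives (3.3).

Finally, $\langle x,\tilde o\rangle=r$ means that $\langle\psi,\xi\rangle=0$ and $\langle\psi,J\xi\rangle=r$. Hence $\Delta\xi=0$ and $\Delta J\xi=\mathbb{E}[J\tilde\omega]=J\xi$. The projection $I-\Pi^\perp_{J\xi}$ onto the line through $J\xi$ is therefore one term in a spectral decomposition of $\Delta$. The other terms are positive semidefinite, so $\Delta\succeq I-\Pi^\perp_{J\xi}$. ∎

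## V. Conclusion

Under (R), each bound of [3] is the covariance of the projection of a locally unbiased estimator onto the span of the score. With a reference signal, $S$ and $\Pi^\perp_{J\zeta_0}S$ both generate that span, which accounts for the two formulas. With an oracle, a change in the signal can move the estimate only along its phase circle. The derivative is then of rank one, and $\Delta$ is its mean. The quadratic form of $\Delta$ was already written as the mean of a square in [3]. Recognizing the vector inside that square as $J\tilde\omega$ is what removes the computations.

## Appendix: On the Hypotheses

Nothing here is used in Section IV.

### A. Differentiation under the Integral Sign

*Suppose that, for parameters near $\xi$, the densities are positive on a common set and zero elsewhere, $P(y;\cdot)$ is continuously differentiable, $\mathbb{I}$ is finite and continuous, and $\mathbb{E}\|\omega\|^2$ is bounded. If $W$ is locally unbiased at $\xi$, then (R) holds.*

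*Proof.* Put $\rho_t=\sqrt{P(\cdot\,;\xi+t\eta)}$. A continuously differentiable root density with continuous FIM is differentiable in quadratic mean [15, Lemma 7.6]. That is, $(\rho_t-\rho_0)/t\to\frac12\langle S,\eta\rangle\rho_0$ in $L^2(dy)$. With $W_t=W(\cdot\,;\xi+t\eta)$ and $Q_t=(W_t-W_0)/t$,

$$\frac1t\int(W_t\rho_t^2-W_0\rho_0^2)\,dy=\int W_t(\rho_t+\rho_0)\frac{\rho_t-\rho_0}{t}\,dy+\mathbb{E}[Q_t].$$

Since $\|W_t\|=\|\omega\|$, the functions $W_t(\rho_t+\rho_0)$ are bounded in $L^2(dy)$. They converge almost everywhere, hence weakly, to $2W_0\rho_0$. So the integral on the right tends to $\mathbb{E}[WS^T]\eta$. Replacing $W$ by $1$ gives $\mathbb{E}[S]=0$. This much is classical (compare [8, Ch. I]), and it settles Setup I, where $Q_t=0$.

In Setup II the left side tends to $\eta$, so $\mathbb{E}[Q_t]$ stays bounded. The optimality of the oracle's choice gives

$$\langle W_t-W_0,\xi+t\eta\rangle\ge0\ge\langle W_t-W_0,\xi\rangle,$$

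whence $\langle Q_t,\eta\rangle\ge0$. Fatou's lemma and the pointwise identity (4.2) yield $\mathbb{E}[\langle\psi,\eta\rangle^2/r]<\infty$. Summing over an orthonormal basis gives $\mathbb{E}[\|\omega\|^2/r]<\infty$. The inequality $\big|u/|u|-v/|v|\big|\le2|u-v|/|v|$ shows that $\|Q_t\|\le2\|\eta\|\|\omega\|^2/r$. By dominated convergence, $\mathbb{E}[Q_t]\to\mathbb{E}[\partial_\eta W]$. ∎

### B. Local Unbiasedness

The local form of Theorem 3.3 matters for the model $y_k=s_k^2+\nu_k$ with independent $N(0,\sigma^2)$ noise, where no oracle estimator is unbiased at every $x\ne0$. Indeed, unbiasedness at $x=tu$, with $\|u\|=1$ and $t>0$, gives

$$\int|\langle u,o(y)\rangle|\,p(y;tu)\,dy=t.$$

As $t\to0$, Fatou's lemma and $p(y;0)>0$ force $\langle u,o\rangle=0$ almost everywhere, a contradiction. Locally unbiased estimators can still exist. For $n=m=1$ and $f_1=1$, the choice $o(y)=e^{(y-1)/2-\sigma^2/8}$ has $\mathbb{E}[\tilde o;x]=e^{(|x|^2-1)/2}x/|x|$, which agrees with $x$ to first order on $|x|=1$.

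### C. The Rank of the FIM

We neither use nor reprove the auxiliary statement [3, Prop. 3.1] that $\mathbb{I}(\xi)$ has rank $2n-1$ at every $\xi\neq0$ for a phase retrievable frame. It needs an extra hypothesis at points where some $s_k$ vanishes. For example, let $y\sim N(g(s),I)$ with $g_k(s)=s_k^2\prod_js_j^2$. This model is smooth, identifiable and of full rank on $(0,\infty)^m$, yet $\mathbb{I}(\xi)=0$ whenever $\langle x,f_1\rangle=0$.
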